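# Rent-or-Buy with a Sample and Arbitrary Fares: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bahncard problem, a traveler decides online when to buy discount cards of fixed duration. Zhu, Gollapudi and Panigrahi showed that an $\varepsilon$-sample of the trips is very useful when all fares are vanishingly small. We ask what the sample is worth when the fares are arbitrary. We prove that it lowers the optimal randomized competitive ratio by $\Theta(\sqrt\varepsilon)$, for every discount factor. For ski rental with varying fares we find the constant: the optimal ratio is $\frac e{e-1}-\kappa\sqrt\varepsilon+O(\varepsilon)$, where $\kappa\approx0.753$. For the Bahncard problem the gain is smaller by a constant factor. A sample therefore separates two problems whose classical ratios coincide. We also determine the optimal ratio to first order as $\varepsilon\to1$. Finally, up to an additive constant, any positive sampling rate lets a deterministic algorithm beat $\frac e{e-1}$.

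## 1. Introduction

A random sample of the input is among the simplest kinds of advice that an online algorithm can receive. Zhu et al. (2026) brought this model to the Bahncard problem. Trips arrive over time, each with its own fare, and a card of price 1 multiplies all fares by $\beta$ for one unit of time. Before the first trip, the traveler sees each trip independently with probability $\varepsilon$.

Their algorithms have ratios tending to $3/2$, or to $1$ when the fares are comparable, provided that the largest fare $c$ satisfies $c/\varepsilon^5\to0$. In that regime the sample gives accurate estimates of future spending. The picture changes when $c\ge\varepsilon$, since a stretch of trips that pays for a card may then leave no trace in the sample. To our knowledge, the best guarantee for arbitrary fares is still the ratio $e/(e-1+\beta)$ of Karlin et al. (2003), which ignores the sample.

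We ask two questions. *How much is a sample worth when it is too sparse for estimation? Is it worth as much in the Bahncard problem as in ski rental?*

### 1.1. Our Contributions

Write $\rho=e/(e-1)$. Our main result (Theorem 5.4) is that, for every bound $c\in[\varepsilon,\infty]$ on the fares, the optimal competitive ratio is

$$\frac{e}{e-1+\beta}-\Theta\big(\max\{\sqrt\varepsilon,\ \varepsilon/c\}\big).$$

With arbitrary fares the gain is thus $\Theta(\sqrt\varepsilon)$, although the sample reveals only an $\varepsilon$-fraction of the spending. The square root comes from a trade-off facing the adversary. Trips of fare $z$ help the traveler by about $z$, because she sees each fare before deciding. They also help her by about $\varepsilon/z$, because $1/z$ of them are needed to pay for a card and each may be sampled.

For $\beta=0$ we prove three further results.

- For ski rental with varying fares, the optimal ratio is $\rho-\kappa\sqrt\varepsilon+O(\varepsilon)$ with an explicit $\kappa\approx0.753$ (Theorem 4.1).
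- For the Bahncard problem and small $\varepsilon$, the gain lies between $\sqrt\varepsilon/10$ and $(\kappa-\eta)\sqrt\varepsilon$, for an absolute $\eta>0$ (Theorems 5.1 and 5.5). So the Bahncard problem is strictly harder than ski rental once a sample is available.
- As $\varepsilon\to1$, both problems have optimal ratio $1+(1+o(1))(1-\varepsilon)$ (Theorem 6.1).

Theorem 6.2 derandomizes our algorithm. Our lower bounds also answer the question of Zhu et al. on whether any lower bound can be proved in their model.

## 2. Related Work

**Rent-or-Buy Problems.** The optimal randomized ratio for ski rental is $\rho$ (Karlin et al., 1994). For the Bahncard problem, the optimal ratios are $2-\beta$ for deterministic algorithms (Fleischer, 2001) and $e/(e-1+\beta)$ for randomized ones (Karlin et al., 2003). Our greedy dual solution and random-offset rounding are standard primal–dual tools (Buchbinder et al., 2007; Bamas et al., 2020). Our lower bounds reweight the classical distribution that makes all purchase times equally good.

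**Rent-or-Buy with Predictions.** Explicit predictions are studied by Purohit et al. (2018), Bamas et al. (2020) and Zhao et al. (2024), among others. Cardas et al. (2026) find optimal ski rental ratios when one signal arrives online at a uniformly random time of the season. Banerjee et al. (2026) evaluate both the algorithm and the optimum on a subsampled input. They perturb the exponential purchase rule subject to a weighted integral condition, as we do in Section 5.2. Neither of these two models reveals future trips in advance.

**Online Algorithms with a Sample.** The model goes back to Kaplan et al. (2020). It has been developed for network design, covering and facility location (Argue et al., 2022; Gupta et al., 2024; Hebbar et al., 2026), with guarantees up to constant factors. The closest work is Zhu et al. (2026). They observe that one natural algorithm succeeds for ski rental and fails for the Bahncard problem, whereas our separation applies to all algorithms. Theorem 6.1 adapts the argument of Gupta et al. that charges unsampled requests to sampled ones. Extracting an algorithm's random bits from its input, as in Theorem 6.2, was studied for random arrival order by Borodin et al. (2025).

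## 3. Problem Definition

An instance is a finite sequence of trips $(c_i,t_i)$, with fares $c_i>0$ and nondecreasing times $t_i$. A card bought at time $t$ costs 1 and covers $[t,t+1]$. Trip $i$ costs $\beta c_i$ if it is covered and $c_i$ otherwise. Postponing a purchase until the next trip never hurts, so we assume that cards are bought at trip times.

**The Sample.** The instance is fixed first. Each trip then enters the sample $S$ independently with probability $\varepsilon$. The algorithm knows $\varepsilon$ and receives the sampled pairs $(c_i,t_i)$, without their indices.

Simultaneous trips are revealed together and processed in order of fare. The algorithm matches sampled copies of identical trips to their indices uniformly at random. We may therefore assume that it knows which of the revealed trips were sampled.

**Competitive Ratios.** An algorithm has ratio $R$ if $\mathbb E[\mathrm{ALG}]\le R\cdot\mathrm{OPT}$ on every instance, where the expectation is over the sample and the algorithm's coins. Let $R_\beta(\varepsilon,c)$ be the optimal ratio when all fares are at most $c$, and let $R(\varepsilon)=R_0(\varepsilon,\infty)$.

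*Ski rental* is the case in which $\beta=0$ and all times lie in $[0,1]$. The fares may differ. Its optimal ratio is $R_{\rm ski}(\varepsilon)\le R(\varepsilon)$. We take $\beta=0$ everywhere except in Theorem 5.4.

**Notation.** Let $C_i=c_1+\dots+c_i$, and let $I_i$ be the instance formed by the first $i$ trips. On $[0,1]$ define

$$f(x)=\frac{e^x-1}{e-1},\qquad w(x)=\int_0^x(1-f)=\rho x-f(x),\qquad h(x)=(1+ex)e^{-x}-1 .$$

Then $w(x)\ge x/2$ by concavity, and $h(x)=(e-1)e^{-x}w(x)$.

## 4. Warm-Up: Ski Rental with Varying Fares

**Theorem 4.1.** *As $\varepsilon\to0$, we have $R_{\rm ski}(\varepsilon)=\rho-\kappa\sqrt\varepsilon+O(\varepsilon)$, where*

$$\kappa=\frac{\sqrt2\,e}{(e-1)^2}\int_0^1\sqrt{h(x)}\,dx\approx0.753 .$$

**Algorithm.** Fix a target ratio $R\ge3/2$, and let $p_i=\min\{\varepsilon,c_i/2\}$. *Mark* each sampled trip $i$ independently with probability $p_i/\varepsilon$. If any trip is marked, buy a card at the first trip.

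Otherwise, start from $Z_0=1$ and $W_0=0$, and compute

$$Z_i=\frac{\big(1-RC_i+(1-p_i)W_{i-1}\big)_+}{1-c_i},\qquad W_i=(1-p_i)W_{i-1}+c_iZ_i .$$

The recursion *stops* at the first $i$ with $C_i\ge1$ or $Z_i=0$, and there we set $Z_i=0$. Draw $\xi$ uniformly from $(0,1)$, and buy at the first $i$ with $Z_i/\prod_{j\le i}(1-p_j)<\xi$.

**Analysis.** The recursion makes the expected cost equal to $R\cdot\mathrm{OPT}$ on each prefix until it stops. Appendix A shows that the final purchase is also affordable.

**Lemma 4.2.** *For small $\varepsilon$, the algorithm has ratio $R$ for some $R=\rho-\kappa\sqrt\varepsilon+O(\varepsilon)$.*

All our lower bounds use the next lemma. Let $\delta=1-\varepsilon>0$. Take trips at increasing times in $[0,1]$, with fares in $(0,1]$. The fares form either a finite sequence ending in 1, or an infinite constant sequence with value greater than $\varepsilon$. Put

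$$q_i=\prod_{j<i}(1-c_j),\qquad \pi_i=\delta^{-i}q_ic_i .$$

For a given algorithm, let $r_j$ be the expected fares paid before trip $j$ when the sample consists of trip $j$ alone.

**Lemma 4.3.** *Every algorithm satisfies*

$$\sum_i\pi_i\big(\mathbb E[\mathrm{ALG}(I_i)]-1\big)\ge\varepsilon\sum_jq_jr_j,\qquad \sum_iq_ic_i\,\mathbb E[\mathrm{ALG}(I_i)\mid S=\varnothing]\ge1 .$$

*Proof.* Telescoping gives $\sum_{i\ge l}q_ic_i=q_l$. Fix the coins and a sample $S$ with largest index $j$, taking $j=1$ if $S$ is empty. For $i\ge j$,

$$\pi_i\Pr[S\mid I_i]=(\varepsilon/\delta)^{|S|}q_ic_i .$$

Suppose the first card is bought at trip $k$, where $k=\infty$ and $q_\infty=0$ if no card is bought. Then

$$\sum_{i\ge j}q_ic_i\,\mathrm{ALG}(I_i)\ge\sum_{l<k}c_l\,q_{\max(l,j)}+q_{\max(k,j)}=q_j\big(1+C_{\min(k,j)-1}\big).$$

The case $S=\varnothing$ is the second claim. For the first, subtract $q_j$, multiply by $(\varepsilon/\delta)^{|S|}$, average over the coins and sum over $S$. On the right, keep only the singletons. $\square$

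Appendix B optimizes the fares, which gives the following.

**Lemma 4.4.** *For small $\varepsilon$ there are $n=O(\varepsilon^{-1/2})$ fares with $c_n=1$, $C_{n-1}=1$, $c_j=O(\sqrt\varepsilon)$ for $j<n$, and $q_n=1/e-o(1)$, for which the following holds. For any increasing trip times in $[0,1]$, an algorithm with ratio $\rho-d\le\rho$ on all prefixes satisfies*

$$d\le\kappa\sqrt\varepsilon-\varepsilon\sum_jq_jr_j+O(\varepsilon).$$

*Proof of Theorem 4.1.* Combine Lemmas 4.2 and 4.4, using $r_j\ge0$. $\square$

## 5. Bahncard with Arbitrary Fares

### 5.1. Why Buying at Once Fails

In ski rental, an early card is as good as a late one. In the Bahncard problem it also expires earlier. Consider a negligible trip at time 0, a crowd of trips at time 0.5, and a trip of fare 1 at time 1.2. The crowd almost certainly contains a marked trip. Buying at time 0 in response leads to cost 2, while the optimum is close to 1.

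Our algorithm therefore responds to a mark only in proportion to the past fares that could have shared a card with it.

### 5.2. An Algorithm That Gains $\Omega(\sqrt\varepsilon)$

**Windows.** Let $a(i)$ be the first index with $t_{a(i)}\ge t_i-1$. The *window* of trip $i$ is the index interval $J_i=[a(i),i]$. Write $y(A)=\sum_{j\in A}y_j$, and define online

$$y_i=\min\{c_i,\ 1-y(J_i\setminus\{i\})\},\qquad Y_i=y(J_i).$$

By induction, $y_i\ge0$ and $Y_i\le1$. Moreover, $y_i<c_i$ implies $Y_i=1$. The trips covered by any one card lie in a window, so

$$\sum_iy_i\le\mathrm{OPT}.\tag{1}$$

**The base rule.** Fix $0<\theta\le1/30$. Define

$$G(m)=-\frac{m^2}4+\frac{5m^3}{12}-\frac{5m^4}{48},\qquad \gamma=\rho\int_0^1e^{-m}G'(m)\,dm=\frac{17-6e}{12(e-1)}>\frac1{30},$$

$$F(m)=f(m)+\theta\int_0^me^{m-x}\big(G'(x)-\gamma\big)\,dx .$$

Appendix C checks that $F$ is convex, with $F(0)=0$, $F(1)=1$ and $F'\ge0.55$.

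**Algorithm.** Thin the sample so that each trip $s$ is marked independently with overall probability $\min\{\varepsilon,\theta c_s\}$. At trip $i$, compute for each marked trip $s$

$$b(i,s)=\tfrac12\;y(J_i\cap J_s)\,\Big(1-y\big([\min\{a(i),a(s)\},\,i]\big)\Big)_+ .$$

This requires only $t_s$ and the trips seen so far. Let $B_i$ be the largest of these values, or 0 if there are no marks. Set the *target*

$$X_i=F(Y_i)+B_i .$$

Since $F(Y_i)\le Y_i$ and $B_i\le Y_i(1-Y_i)/2$, we have $X_i\in[0,1]$. Also $X_i=1$ when $Y_i=1$.

Finally, let $x_i=\big(X_i-\sum_{j\in J_i\setminus\{i\}}x_j\big)_+$. Using a single uniform offset $\xi\in(0,1]$, buy a card at trip $i$ if $\big(\sum_{j<i}x_j,\ \sum_{j\le i}x_j\big]$ meets $\xi+\mathbb Z$.

**Analysis.** The guarantee is as follows.

**Theorem 5.1.** *Suppose all fares are at most $c\le\infty$, and let $\theta\le\min\{1/30,\max\{3\sqrt\varepsilon,\varepsilon/c\}\}$. Then the algorithm has ratio $\rho-\gamma\theta+\theta^2$. In particular, $R(\varepsilon)\le\rho-\sqrt\varepsilon/10$ for all small $\varepsilon$.*

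Call a set of trips a *chain* if their times are pairwise more than 1 apart. The windows of a chain are disjoint. Define

$$V(X)=\sum_iy_i(1-X_i)+\max_{\text{chains }K}\ \sum_{k\in K}X_k .$$

**Lemma 5.2.** *Conditioned on the targets, the expected cost is at most $V(X)$.*

*Proof.* Trip $i$ is covered with probability at least $\min\{1,\sum_{j\in J_i}x_j\}\ge X_i$. Its expected fare is thus at most $c_i(1-X_i)=y_i(1-X_i)$.

The expected number of cards is $\sum_ix_i$. Let $k$ be the last index with $x_k>0$. Then $\sum_{j\in J_k}x_j=X_k$. Repeating this on the indices below $a(k)$ gives a chain whose targets sum to $\sum_ix_i$. $\square$

**Lemma 5.3.** *Under the hypotheses of Theorem 5.1, $\mathbb E[V(X)]\le(\rho-\gamma\theta+\theta^2)\sum_iy_i$.*

*Proof of Theorem 5.1.* Combine the two lemmas with (1). For the last claim, take $\theta=3\sqrt\varepsilon$ and use $3\gamma>1/10$. $\square$

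Lemma 5.3 is proved in Appendix C. The difficulty is that the maximizing chain depends on the marks. However, a chain that cuts between nearby trips leaves slack in the classical analysis. We use this slack to bound the effect of each mark on all chains at once, which reduces the analysis to one deterministic chain.

### 5.3. The Square-Root Law

**Theorem 5.4.** *Fix $\beta\in[0,1)$. For all $0<\varepsilon\le1$ and $\varepsilon\le c\le\infty$,*

$$R_\beta(\varepsilon,c)=\frac e{e-1+\beta}-\Theta\big(\max\{\sqrt\varepsilon,\varepsilon/c\}\big),$$

*with constants depending only on $\beta$.*

*Proof.* Let $T$ be the total fare. The cost of any solution is $\beta T$ plus its cost on the *reduced instance*, which has fares $(1-\beta)c_i$ and discount factor 0. Let $\mathrm{OPT}'$ be the optimum of the reduced instance.

*Upper bound.* Take $\theta=\max\{\sqrt\varepsilon,\varepsilon/c\}/60$. Theorem 5.1 gives ratio $R'=\rho-\theta/60$ on the reduced instance. Run that algorithm with probability $\alpha=1/(1-\beta+\beta R')$, and otherwise never buy. The expected cost is at most

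$$\beta T+\alpha R'\,\mathrm{OPT}'+(1-\alpha)(1-\beta)T=\alpha R'(\beta T+\mathrm{OPT}').$$

So the ratio is $R'/(1-\beta+\beta R')=e/(e-1+\beta)-\Omega((1-\beta)\theta)$.

*Lower bound.* Let $z=\min\{\sqrt\varepsilon,(1-\beta)c\}$ and $\lambda=\varepsilon/z\ge z$. It suffices to show that the gain is $O(\lambda)$, so assume $\lambda\le1/2$.

Apply Lemma 4.3 to reduced fares that all equal $z$. Draw the number of trips $N$ with probabilities proportional to $\pi_i$. Then $N$ is geometric with continuation probability $(1-z)/(1-\varepsilon)$, which gives

$$\mathbb E[zN]=1+O(\lambda),\qquad \Pr[zN>x]=e^{-x}+O(\lambda)\quad(0\le x\le1).$$

Hence $\mathbb E[\mathrm{OPT}']=1-1/e+O(\lambda)$, while every algorithm has expected reduced cost at least 1. With $\nu=\beta/(1-\beta)$, the ratio is at least

$$\frac{1+\nu\,\mathbb E[zN]}{\mathbb E[\mathrm{OPT}']+\nu\,\mathbb E[zN]}\ge\frac e{e-1+\beta}-O(\lambda).\qquad\square$$

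### 5.4. Bahncard Is Strictly Harder than Ski Rental

Attaining $\kappa$ requires buying almost immediately in response to one sampled trip. We show that no good Bahncard algorithm can do so, because that trip may belong to a crowd.

**Theorem 5.5.** *There is an absolute $\eta>0$ such that $R(\varepsilon)\ge\rho-(\kappa-\eta)\sqrt\varepsilon$ for all small $\varepsilon$. Hence $R(\varepsilon)-R_{\rm ski}(\varepsilon)=\Theta(\sqrt\varepsilon)$.*

*Proof.* Consider an algorithm with ratio $\rho-d\le\rho$. Take the fares of Lemma 4.4, and let $\ell$ be the first index with $C_\ell\ge1/50$. Place trips $1,\dots,\ell$ in $[0,0.1]$ and the others in $[0.5,0.6]$, at increasing times.

For $j>\ell$, let $\alpha_j$ be the probability of a purchase at or before trip $\ell$ when the sample is $\{(c_j,t_j)\}$. We claim that $\alpha_j\le7/8$.

Let $I'$ be the same sequence with the trips after $\ell$ moved to $[0.3,0.4]$. Let $A_i$ be the expected cost on its $i$th prefix, given an empty sample. The sample is empty with probability at least $\delta^n=1-o(1)$, so $A_i\le(\rho+o(1))C_i$. Also $\sum_{i<n}q_ic_iC_i=1-2q_n$. The second part of Lemma 4.3 now gives

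$$q_nA_n\ge1-\rho(1-2/e)-o(1)=\rho/e-o(1).$$

Thus $A_n\ge\rho-o(1)$.

Extend $I'$ by $\lceil1/(2\varepsilon)\rceil$ copies of $(c_j,t_j)$ and one trip of fare 1 at time 1.2. A card bought at time 0.3 shows that the optimum is at most $1.02+o(1)$. Every solution costs at least 1, and two events force a larger cost.

- With probability $e^{-1/2}-o(1)$, the sample is empty. The expected cost is then at least $A_n$.
- With probability $\frac12e^{-1/2}-o(1)$, the sample is a single copy of $(c_j,t_j)$. The expected cost is then at least $1+\alpha_j$, since a card bought by time 0.1 misses the last trip.

Therefore

$$1+e^{-1/2}\big(\rho-1+\alpha_j/2\big)\le1.02\,\rho+o(1).$$

This gives $\alpha_j\le0.86+o(1)$ uniformly in $j$, which proves the claim.

It follows that $r_j\ge(1-\alpha_j)C_\ell\ge1/400$ for all $j>\ell$. There are $\Omega(\varepsilon^{-1/2})$ such indices, and each has $q_j\ge1/3$. Lemma 4.4 yields $d\le\kappa\sqrt\varepsilon-\Omega(\sqrt\varepsilon)$. $\square$

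The lower bounds of Theorems 5.4 and 5.5 also hold if an additive constant is allowed. The first is proved against a distribution of instances. The second uses finitely many instances, so the minimax theorem supplies such a distribution. In either case, concatenate many independent draws, far apart in time.

## 6. Dense Samples and Deterministic Algorithms

**Theorem 6.1.** *For $0<\varepsilon<1$ and $\delta=1-\varepsilon$,*

$$1+\frac{\delta}{1+2\sqrt\delta}\ \le\ R_{\rm ski}(\varepsilon)\ \le\ R(\varepsilon)\ \le\ \frac1\varepsilon .$$

*Proof.* For the lower bound, apply Lemma 4.3 to the two fares $z=1/(1+\sqrt\delta)$ and 1. It gives ratio at least $(\delta z+1-z)/(\delta z^2+1-z)$, which is the stated value.

For the upper bound, let $S_{>i}$ be the sampled trips after $i$. At each uncovered trip $i$, take the first action of an optimal solution for $\{i\}\cup S_{>i}$. Put

$$\Delta_i=\mathrm{OPT}(\{i\}\cup S_{>i})-\mathrm{OPT}(S_{>i})\ge0 .$$

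As a potential, use the optimum of the sampled trips that are neither processed nor covered. At trip $i$, the payment plus the change in potential is at most 0 if $i\in S$, and at most $\Delta_i$ otherwise. The initial potential is $\mathrm{OPT}(S)=\sum_{i\in S}\Delta_i$, so the total cost is at most $\sum_i\Delta_i$.

Since $\Delta_i$ is independent of the event $i\in S$, we have $\varepsilon\sum_i\mathbb E[\Delta_i]=\mathbb E[\mathrm{OPT}(S)]\le\mathrm{OPT}$. $\square$

**Theorem 6.2.** *For $0<\varepsilon<1$, there is a deterministic algorithm whose expected cost over the sample is at most $(\rho-\Omega(\sqrt\varepsilon))\,\mathrm{OPT}+O_\varepsilon(1)$.*

*Proof.* Use the algorithm of Section 5.2 with $\theta=\sqrt\varepsilon/60$, and replace each target by its conditional expectation given the sample. These values are computable online. Since $V$ is convex, Lemma 5.3 still holds. Only the offset $\xi$ remains random.

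Suppose $\xi$ is uniform on $\{1/D,\dots,D/D\}$. Each coverage guarantee then drops by at most $1/D$, and trips with target 1 remain covered. At most $\sum_ix_i+1$ cards are bought. By (1), the cost bound grows by at most $\mathrm{OPT}/D+1$.

Choose $n_0$ so that, for all $n\ge n_0$, each residue of $\mathrm{Bin}(n,\varepsilon)$ modulo $D$ has probability at most $(1+1/D)/D$. Buy a card at each of the first $n_0$ distinct trip times. Obtain $\xi$ from the number of sampled trips at those times, modulo $D$, and run the algorithm on the remaining trips. Their sample is independent of $\xi$, so the bias of $\xi$ costs a factor of at most $1+1/D$. Take $D$ to be a sufficiently large integer of order $\varepsilon^{-1/2}$. $\square$

## 7. Closing Remarks

A sample that is too sparse for estimation still improves the optimal ratio, and the improvement distinguishes the Bahncard problem from ski rental. Our results leave three questions open.

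1. What is the leading constant for the Bahncard problem? We locate it only between $1/10$ and $\kappa-\eta$, and we do not prove that the limit exists.
2. Does optimizing the fares in Lemma 4.3 give $R_{\rm ski}(\varepsilon)$ exactly, for every $\varepsilon$?
3. Does the separation persist at all sampling rates? Theorem 6.1 shows that it vanishes to first order as $\varepsilon\to1$.

## A. Proof of Lemma 4.2

**The cost of a prefix.** Before the recursion stops, $Z_i=1-RC_i+W_i$. Using $p_i\le(R-1)c_i$ and, inductively, $Z_{i-1}\le1$, we get

$$(1-c_i)Z_i=(1-p_i)Z_{i-1}+p_i(1-RC_{i-1})-Rc_i\le(1-c_i)(1-p_i)Z_{i-1}.$$

So the thresholds $Z_i/\prod_{j\le i}(1-p_j)$ are nonincreasing.

On $I_i$, the probability of holding no card after trip $l\le i$ is therefore $Z_l\prod_{l<j\le i}(1-p_j)$. The expected fares sum to $W_i$, and the expected cost is $1-Z_i+W_i=RC_i$.

If the recursion stops at $i$, the expected cost on $I_i$ and on all its extensions is at most $1+(1-p_i)W_{i-1}$. When $C_i<1$, this is at most $RC_i$ because $Z_i=0$. It remains to show that $W_i\le R-1$ at every index before the stop.

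**A barrier.** Write $R=\rho-d$ with $d=\kappa\sqrt\varepsilon-A_2\varepsilon$. Define

$$\sigma(x)=\sqrt{2\varepsilon\,w(x)f'(x)}=\frac{e^x\sqrt{2\varepsilon h(x)}}{e-1},\qquad \psi(x)=\int_0^xe^{x-v}\big(\sigma(v)-A_1\varepsilon-d\cdot v\big)\,dv .$$

The constants $A_1,A_2$ are chosen below. For small $\varepsilon$ we have $A_1\varepsilon\le\sqrt\varepsilon$ and $0\le d\le\sqrt\varepsilon$. Hence $|\psi'|\le A_0\sqrt\varepsilon$ for an absolute $A_0$. None of the implicit constants below depends on $A_1$ or $A_2$.

We prove by induction that $W_i\le w(C_i)-\psi(C_i)$ before the stop. This holds at $i=0$. For the inductive step, write $x=C_{i-1}$, $x'=C_i$, $z=c_i$ and $p=p_i$, and put

$$g=\int_x^{x'}\big(f(x')-f(v)\big)\,dv .$$

Convexity gives $g\ge\frac z2(f(x')-f(x))\ge z^2/4$. The recursion and the identity $w'(x)=1+w(x)-\rho x$ give

$$(1-z)W_i=(1-p)W_{i-1}+z(1-Rx'),\qquad (1-z)w(x')=w(x)+z(1-\rho x')+g .$$

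So it suffices to prove

$$g+p\,w(x)\ \ge\ (1-z)\psi(x')-(1-p)\psi(x)+d\,zx' .\tag{2}$$

Since $\psi'(v)=\psi(v)+\sigma(v)-A_1\varepsilon-d\cdot v$, the right side of (2) is at most

$$\int_x^{x'}\sigma-A_1\varepsilon z+O(\sqrt\varepsilon)(z^2+px).$$

We have $z^2+px\le4(g+p\,w(x))$ and $\int_x^{x'}\sigma=O(\sqrt\varepsilon)z$. Thus (2) holds for a large absolute $A_1$, provided that

$$\int_x^{x'}\sigma\le g+p\,w(x)+3\varepsilon z .\tag{3}$$

By AM–GM, $\sigma\le\frac pz\,w+\frac{\varepsilon z}{2p}\,f'$. Integrating and using $w'\le1$,

$$\int_x^{x'}\sigma\le p\,w(x)+\varepsilon z+\frac{\varepsilon z}{2p}\big(f(x')-f(x)\big).$$

The last term is at most $g$ if $p=\varepsilon$, and at most $2\varepsilon z$ if $p=z/2$. This proves (3) and completes the induction.

**Conclusion.** Direct integration gives

$$\psi(1)=(e-1)(\kappa\sqrt\varepsilon-A_1\varepsilon)-(e-2)d=d+(e-1)(A_2-A_1)\varepsilon .$$

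Since $1-f(v)\ge1-v$, every $x\in[0,1]$ satisfies

$$w(x)-\psi(x)\le\rho-1-\tfrac12(1-x)^2-\psi(1)+A_0\sqrt\varepsilon\,(1-x)\le\rho-1-\psi(1)+\tfrac12A_0^2\varepsilon .$$

With $A_2=A_1+A_0^2$, this is at most $R-1$. $\square$

## B. Proof of Lemma 4.4

**The fares.** Choose $C_1,C_2,\dots$ so that

$$\int_{C_{j-1}}^{C_j}\frac{dx}{\sqrt{2\varepsilon h(x)}}=1,$$

shortening the last step so that it ends at $C_{n-1}=1$. Append $c_n=1$. Since $h(x)=\Omega(x)$, the function $h^{-1/2}$ is integrable, and $n=O(\varepsilon^{-1/2})$.

On a full step, $c_j=\sqrt{2\varepsilon h(\zeta_j)}$ for some $\zeta_j\in[C_{j-1},C_j]$. Thus $c_j=O(\sqrt\varepsilon)$. As $h$ is Lipschitz, we also have $\varepsilon h(C_{j-1})=c_j^2/2+O(\varepsilon c_j)$. Cauchy–Schwarz gives $c_j^2\le\int_{C_{j-1}}^{C_j}\sqrt{2\varepsilon h}$. The shortened step has length $O(\sqrt\varepsilon)$ as well. Hence

$$\sum_{j<n}\Big(\frac{c_j^2}2+\varepsilon h(C_{j-1})\Big)\le\sqrt{2\varepsilon}\int_0^1\sqrt h+O(\varepsilon).\tag{4}$$

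**The ratio.** For $i,j\le n$, we have the expansions

$$\delta^{-i}=1+\varepsilon i+O(\varepsilon),\qquad q_j=e^{-C_{j-1}}+O(\sqrt\varepsilon),\qquad q_n=\frac1e\Big(1-\frac12\sum_{l<n}c_l^2\Big)+O(\varepsilon).$$

Since $\mathrm{OPT}(I_i)=C_{\min(i,n-1)}$, telescoping gives

$$\sum_{i\ge j}q_ic_i\,\mathrm{OPT}(I_i)=q_jC_{j-1}+q_j-q_n .$$

Writing $\varepsilon i=\sum_{j\le i}\varepsilon$ and exchanging sums, we obtain

$$\begin{aligned}\sum_i\pi_i\big(\rho\,\mathrm{OPT}(I_i)-1\big)&=\rho(1-q_n)-1+\varepsilon\sum_j\big[\rho(q_jC_{j-1}+q_j-q_n)-q_j\big]+O(\varepsilon)\\&=\frac1{e-1}\sum_{j<n}\Big(\frac{c_j^2}2+\varepsilon h(C_{j-1})\Big)+O(\varepsilon).\end{aligned}$$

By (4), this is at most $\kappa\sqrt\varepsilon/\rho+O(\varepsilon)$. Also $\sum_i\pi_i\,\mathrm{OPT}(I_i)\ge1-q_n\ge1/\rho$. For an algorithm with ratio $\rho-d$ and $d\ge0$, Lemma 4.3 now gives

$$\varepsilon\sum_jq_jr_j\le\frac{\kappa\sqrt\varepsilon-d}\rho+O(\varepsilon),$$

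which implies the claim. $\square$

## C. Proof of Lemma 5.3

**Properties of $F$.** Write $F=f+\theta\varphi$. Then $\varphi(0)=0$ and $\varphi'=\varphi+G'-\gamma$, and the choice of $\gamma$ gives $\varphi(1)=0$.

On $[0,1]$ we have $|G'-\gamma|\le1/3$ and $|G''|\le3/4$. Hence $|\varphi'|\le e/3$ and $|\varphi''|\le2$. Since $f',f''\ge1/(e-1)$ and $\theta\le1/30$, the function $F$ is convex and $F'\ge0.55$. Integrating the equation for $\varphi$ gives

$$F(m)+\int_0^m(1-F)-\theta G(m)=(\rho-\gamma\theta)m .\tag{5}$$

**The effect of one mark.** Define

$$P_k=\sum_{i>k}y_i\,y\big(J_i\cap[1,k]\big),\qquad L_s=\max_{\text{chains }K}\ \sum_{k\in K}\big(b(k,s)-P_k/2\big)_+ .$$

Thus $P_k$ is the weight of the pairs of nearby trips that a cut after $k$ separates. Neither quantity depends on the sample.

**Lemma C.1.** *Let $s\in J_\ell$, $m=Y_\ell$ and $v=y([a(\ell),s])$. Then $2L_s\le(Y_s-v)+v(1-m)$. In particular, $2L_s\le Y_s(1-Y_s)$.*

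*Proof.* Fix $k$. Let $z=y(J_k\cap J_s\cap J_\ell)$, and let $H\le1$ be the last factor in the definition of $b(k,s)$. We claim that

$$zH\le(1-m)z+P_k .$$

We may assume $z>0$, so $k\ge a(\ell)$. Put $u=y([a(\ell),k])\ge z$. Since $a(s)\le a(\ell)$, we have $H\le(1-u)_+$.

If $k\ge\ell$, then $u\ge m$ and the claim follows. If $k<\ell$, then $J_i\supseteq[a(\ell),k]$ for every $i\in(k,\ell]$. Hence $P_k\ge u(m-u)\ge z(m-u)$, and the claim follows again.

Consequently,

$$2b(k,s)-P_k\le y\big((J_k\cap J_s)\setminus J_\ell\big)+(1-m)\,y(J_k\cap J_s\cap J_\ell).$$

The right side is nonnegative, and the windows of a chain are disjoint. Summing over a chain gives the first bound. Taking $\ell=s$ gives the second. $\square$

Put $p_s=\min\{\varepsilon,\theta y_s\}$. Trip $s$ is marked with probability at least $p_s$. If the inequality is strict, then $Y_s=1$, and so $L_s=0$ by Lemma C.1. Therefore

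$$\mathbb E\sum_{s\text{ marked}}L_s=\sum_sp_sL_s .$$

**Reduction to one chain.** Let $K$ be a chain that maximizes $\sum_{k\in K}(F(Y_k)+P_k/2)$. It does not depend on the sample. For every $k$,

$$B_k\le P_k/2+\sum_{s\text{ marked}}\big(b(k,s)-P_k/2\big)_+ .$$

It follows that

$$\mathbb E\max_{K'}\sum_{k\in K'}X_k\le\sum_{k\in K}\big(F(Y_k)+P_k/2\big)+\sum_sp_sL_s .\tag{6}$$

For $i\in J_k$ with $k\in K$, let $v_i=y([a(k),i])$. Call all other trips *outside*, and give them $v_i=0$. Put

$$o_i=Y_i-v_i\ge0,\qquad \Lambda=\sum_iy_io_i .$$

For each $i$, at most one $k\in K$ satisfies $a(i)\le k<i$. If such a $k$ exists, any window of $K$ containing $i$ starts after $k$, so $y(J_i\cap[1,k])\le o_i$. Thus

$$\sum_{k\in K}P_k\le\Lambda .\tag{7}$$

Apply Lemma C.1 with $\ell=k$ for $s\in J_k$, and with $\ell=s$ for outside trips. This gives

$$\sum_sp_sL_s\le\frac\theta2\Lambda+\frac12\sum_{k\in K}\sum_{s\in J_k}p_sv_s(1-Y_k).\tag{8}$$

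**The saving in fares.** Fix a window $J=J_k$ of $K$, and let $m=Y_k$. For $i,s\in J$, we have $y(J_i\cap J_s)\ge\min\{v_i,v_s\}$. The last factor of $b(i,s)$ equals $(1-v_i-\max\{o_i,o_s\})_+$. Hence

$$b(i,s)\ge\tfrac12\min\{v_i,v_s\}(1-v_i)-\tfrac12(o_i+o_s).$$

Thin the marks to probabilities $p_s$, which can only decrease $B_i$. Since $\sum_{s\in J}p_s\le\theta$, trip $s$ is the only remaining mark in $J$ with probability at least $(1-\theta)p_s$. So $\mathbb E[B_i]\ge\sum_{s\in J}p_s\,b(i,s)-\theta^2$, and

$$\sum_{i\in J}y_i\,\mathbb E[B_i]\ge\frac12\sum_{i,s\in J}p_sy_i\min\{v_i,v_s\}(1-v_i)-\theta\sum_{i\in J}y_io_i-\theta^2m .\tag{9}$$

Every trip also satisfies $F(Y_i)\ge F(v_i)+0.55\,o_i$. Combine this with (6)–(9). The total coefficient of $\Lambda$ is at most $\frac12+\frac{3\theta}2-0.55\le0$. We obtain

$$\mathbb E[V(X)]\le\sum_{i\text{ outside}}y_i+\sum_{k\in K}T_k,\tag{10}$$

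where, for $J=J_k$ and $m=Y_k$,

$$T_k=F(m)+\sum_{i\in J}y_i\big(1-F(v_i)\big)-\sum_{s\in J}p_s\tilde N_s+\theta^2m,$$

$$\tilde N_s=\frac12\Big(\sum_{i\in J}y_i\min\{v_i,v_s\}(1-v_i)-v_s(1-m)\Big).$$

**One window.** Let $Q=\sum_{i\in J}y_i^2$. The points $v_i$ partition $[0,m]$ into intervals of lengths $y_i$. For a 1-Lipschitz function, the corresponding right Riemann sum differs from the integral by at most $Q/2$. Define

$$N(u)=\frac12\Big(\int_0^m\min\{v,u\}(1-v)\,dv-u(1-m)\Big).$$

On $[0,m]$, the function $N$ is $\frac12$-Lipschitz and at most $\frac1{12}$. Direct integration gives $\int_0^mN=G(m)$. The function $v\mapsto\min\{v,u\}(1-v)$ is 1-Lipschitz. Therefore

$$\tilde N_s\ge N(v_s)-Q/4,\qquad \sum_{s\in J}y_sN(v_s)\ge G(m)-Q/4 .$$

Next, $\theta y_s-p_s=(\theta y_s-\varepsilon)_+$. This vanishes if $\theta\le\varepsilon/c$. If $\theta\le3\sqrt\varepsilon$, it is at most $\theta^2y_s^2/(4\varepsilon)\le9y_s^2/4$. In both cases,

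$$\sum_{s\in J}p_s\tilde N_s\ge\theta G(m)-\frac\theta2Q-\frac3{16}Q\ge\theta G(m)-\frac Q4 .$$

Finally, $F'\ge1/2$ gives $\sum_{i\in J}y_iF(v_i)\ge\int_0^mF+Q/4$. The two terms in $Q$ cancel, and (5) yields

$$T_k\le(\rho-\gamma\theta+\theta^2)\,m .$$

Substituting into (10) and using $\rho-\gamma\theta+\theta^2\ge1$ completes the proof. $\square$
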